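\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bl}[2]{\binom{#1}{\le #2}}
\DeclareMathOperator{\bias}{bias}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Reed--Muller Sketching and Sparse Recovery\\ at the Shannon Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
This paper studies the sketching of very sparse binary signals with the heaviest rows of the polar matrix. In dimension $n=2^\ell$, these are the $m$ monomials of degree at most $r$. It is shown that for $3\le r=o(\ell^{1/16})$ they identify almost every signal of sparsity $k=(1-o(1))\,m/\log_2 n$. No binary matrix can do better, even in the constant. The previous guarantee for these rows was a sparsity of roughly $\sqrt m$.

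By duality, the corresponding Reed--Muller codes achieve capacity on the binary symmetric channel in the regime where the rate tends to one. This answers, for these degrees, a question left open by Abbe, Shpilka and Wigderson. The proof combines an entropy inequality, which trades one more variable against many more non-zero components, with a symmetry argument, which turns partial recovery into exact recovery.
\end{abstract}

\section{Introduction}

The polarization technique of Ar{\i}kan \cite{ari,ari3} compresses a source by keeping some rows of the matrix
$G_n=\bigl[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\bigr]^{\otimes \ell}$, where $n=2^\ell$. In \cite{abbe}, Abbe asks how far the choice of rows can be made independent of the source, and applies the answer to sparse recovery. For binary signals with a fixed density $k/n$, he obtains a deterministic sketching matrix with about $\log_2\binom nk$ rows, which is optimal.

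Two features of that result come from polarization: (1) the rows are selected by evaluating conditional entropies, and no formula describes them; (2) the density stays fixed while $n$ grows. In this paper, we select the rows by their Hamming weight alone, which requires no knowledge of the source, and we consider signals with $k=n^{o(1)}$ non-zero components.

\subsection{Sketching with the heaviest rows}

Index the columns of $G_n$ by the points of $\F_2^\ell$. The rows are then the multilinear monomials, and a monomial of degree $i$ has weight $n2^{-i}$. Let $\Phi_r$ be the matrix formed by the monomials of degree at most $r$. Its number of rows is
$$m=\bl{\ell}{r}:=\sum_{i\le r}\binom{\ell}{i}.$$
We say that $x\in\F_2^n$ is \emph{identified} by $\Phi_r$ if every $y\ne x$ with $\Phi_ry=\Phi_rx$ has a strictly larger weight than $x$. All logarithms and entropies are in base 2.

Identifying most signals of weight $k$ requires $\binom nk\le 2^{m+1}$. For $k=n^{o(1)}$, this reads
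\begin{align}
k\le(1+o(1))\,m/\ell. \label{converse}
\end{align}
In the other direction, the following is known.

\begin{thm}[Abbe, Shpilka and Wigderson \cite{asw}]\label{asw}
Let $r=2\rho+1$ with $\rho=o(\sqrt{\ell/\log\ell})$, and fix $\gamma>0$. Then $\Phi_r$ identifies a fraction $1-o(1)$ of the signals of weight $k$, for any $k\le(1-\gamma)\bl{\ell}{\rho}$.
\end{thm}

{\it A sketching scheme from Theorem \ref{asw}.} One stores $\Phi_rx$ and outputs the sparsest signal with this sketch. The number of measurements is roughly quadratic in $k$. The decoding has been made efficient in \cite{ssv,kp}, and larger degrees are treated in \cite{ss,bhss}. To our knowledge, the gap between $\bl{\ell}{\rho}$ and \eqref{converse} has remained. For $r=3$, it is the gap between $\ell$ and $\ell^2/6$.

\subsection{Goals}

Our goal is to close this gap. The kernel of $\Phi_r$ is a Reed--Muller code, so the problem is also one of the remaining cases of the capacity question for these codes. At constant rates, they achieve capacity for erasures \cite{kkmpsu} and for errors \cite{rp,as}. At rates tending to 0 or 1, achieving capacity means that the rate, respectively the redundancy, is optimal up to a factor $1+o(1)$. This is proved in \cite{asw}, for suitable degrees, in three of the four cases: erasures at low rate, errors at low rate, and erasures at high rate. The fourth case, errors at high rate, is left open there. It is exactly the sparse recovery problem above.

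\section{Results}

Theorem \ref{main}, in Section \ref{cs}, shows that $\Phi_r$ identifies almost every signal of weight
$$k\le\big(1-O(r\ell^{-1/16})\big)\,m/\ell,\qquad r\ge3.$$
Hence \eqref{converse} is attained for every fixed $r\ge 3$, and for growing degrees $r=o(\ell^{1/16})$. The condition $r\ge3$ cannot be relaxed to $r\geq 2$. Corollary \ref{bsc} gives the capacity statement.

The proof has two steps. In Section \ref{entropy}, Theorem \ref{ent} shows that below the limit \eqref{converse}, the sketch leaves only a vanishing fraction of the entropy of the signal. In Section \ref{exact}, Proposition \ref{boost} shows that a few more variables remove the remaining uncertainty.

Several tools are adapted from earlier work. Lemma \ref{list} combines the column-by-column rank argument of \cite{bhl} with the list decoding argument of \cite{zp}. Inequality \eqref{bsg} is a variant of the entropic Balog--Szemer\'edi--Gowers lemma \cite{tao,ggmt}, and entropic sumset inequalities were brought to constant-rate Reed--Muller codes in \cite{assv}. Reducing a variance by averaging over nested, symmetric copies of a smaller code is an idea of \cite{rp,as}.

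\section{Duality between sketching and channel coding}\label{duality}

The kernel of $\Phi_r$ is the Reed--Muller code of length $n$ and degree $\ell-r-1$, whose rate is $1-m/n$. If a codeword is corrupted by the noise $x$, the receiver can compute $\Phi_rx$. The transmitted codeword is the unique nearest codeword if and only if $x$ is identified. The next lemma, which is standard, lets us work with a single value of $k$. We view a binary signal as a subset of $\F_2^\ell$.

\begin{lemma}\label{mono}
Every subset of an identified signal is identified.
\end{lemma}
\begin{proof}
Let $x_0\subseteq x$, and let $y_0\neq x_0$ have the same sketch as $x_0$ and no larger weight. Then $x+x_0+y_0\ne x$ has the same sketch as $x$ and no larger weight.
\end{proof}

\section{Defining sketches and mathematical preliminaries}

All constants in $O(\cdot)$ are absolute.

\begin{definition}[Sketch and residual entropy]
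For $z\in\F_2^j$, let $v_d(z)$ be the vector of the values at $z$ of all multilinear monomials of degree at most $d$. Let $X$ be a uniformly random $k\times j$ binary matrix, whose rows $x_1,\dots,x_k$ are called points. We define
$$S_r(X)=\sum_{i=1}^k v_r(x_i),\qquad R_r(j,k)=H(X|S_r(X)).$$
\end{definition}
When $j=\ell$ and the points are distinct, $S_r(X)$ is the sketch of the signal $\{x_1,\dots,x_k\}$.

\begin{remark}\label{basic}\text{}\\
1. If an affine map $g$ is applied to every point, then $S_r(gX)$ is a function of $S_r(X)$. For invertible $g$, each of the two determines the other.\\
2. Known points can be subtracted from the sketch, so the chain rule gives
$$H(x_1,\dots,x_Q|S_r(X))=R_r(j,k)-R_r(j,k-Q).$$
For $Q=1$, the left side lies in $[0,j]$, and it does not decrease when an independent point is added. Hence $R_r(j,\cdot)$ is non-decreasing, convex and $j$-Lipschitz.\\
3. For $d\le j/4$, we have $\bl{j}{d-1}\le\frac{2d}{j}\bl jd$ and $\bl jd\le2\binom jd$. We also have $\bl{j-g}{d}\ge(1-\frac{dg}{j})\bl jd$, and likewise for $\binom{j-g}{d}$.
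\end{remark}

We use one published result without proof.

\begin{lemma}[\cite{wei,ks}, see also \cite{bhl}]\label{wei}
If $A\subseteq\F_2^j$ and $|A|\ge2^{j-g}$, then the span of $v_d(A)$ has dimension at least $\bl{j-g}{d}$.
\end{lemma}

Thus a subspace of smaller dimension contains $v_d(z)$, for a uniform $z$, with probability less than $2^{-g}$.

\begin{lemma}[Averaging]\label{avg}
Let $f$ be a real function on $k\times i$ binary matrices with mean zero. For a $k\times(i+t)$ matrix $C$, let $\bar f(C)=\E_Af(CA)$, where $A$ is uniform among the $(i+t)\times i$ matrices of rank $i$. Then $\E\bar f^2\le2^{-t}\,\E f^2$.
\end{lemma}
\begin{proof}
Write $f(C)=\sum_\Xi\hat f(\Xi)(-1)^{\mathrm{tr}(\Xi^TC)}$, and group the matrices $\Xi$ by their column space. A given column space of dimension $e$ is shared by $N_i=\prod_{p=0}^{e-1}(2^i-2^p)$ matrices with $i$ columns. For each of them, $\Xi A^T$ is uniform over the $N_{i+t}$ matrices with $i+t$ columns and this column space. By Cauchy--Schwarz, the group contributes to $\E\bar f^2$ the amount
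$$\frac{1}{N_{i+t}}\Big(\sum\hat f(\Xi)\Big)^2\le\frac{N_i}{N_{i+t}}\sum\hat f(\Xi)^2.$$
Finally, $N_i/N_{i+t}\le2^{-t}$ for $e\ge1$, and $\hat f(0)=0$.
\end{proof}

\section{The entropy of the sketch}\label{entropy}

\begin{thm}\label{ent}
There is an absolute constant $C_1\geq 1$ such that for all $r\ge3$, $\ell\geq 1$ and $k\le\binom\ell r/\ell$,
$$R_r(\ell,k)\le C_1\,r\,\ell^{-1/8}\binom{\ell}{r}.$$
\end{thm}

The proof is by induction on $r$, and adds the columns of $X$ one at a time. Column $j+1$ brings $k$ unknown bits and $\bl{j}{r-1}$ equations. The surplus of equations matches the entropy of some number $q$ of points. We show that the surplus does pay for these points: up to small errors,
$$R_r(j+1,k)\lesssim R_r(j,k-q).$$

Throughout this section, $\e=\ell^{-1/8}$ and $d=r-1$. Since $R_r(\ell,k)\le k\ell$, the theorem is trivial unless $C_1r\e<1$. We may therefore assume that $r\le1/\e$ and that $\e$ is smaller than a suitable absolute constant. Let $\kappa_j=\lfloor\binom jr/j\rfloor=\lfloor\binom{j-1}{d}/r\rfloor$. Until Section \ref{proofent}, we fix $j$ with $\e\ell\le j<\ell$, so that $j\ge\e^{-7}$, and we put
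$$F=\bl jd,\qquad q=\kappa_{j+1}-\kappa_j.$$
The integer $q$ is within 1 of $\frac{d}{rj}\binom jd$. Hence
\begin{align}
\kappa_{j+1}+qj\le\binom jd+j\le(1+\e)F. \label{budget}
\end{align}

\subsection{The span of the points}

Let $V\subseteq\F_2^F$ be the span of $v_d(x_1),\dots,v_d(x_k)$. The next lemma says that $V$ is list decodable, almost like a random subspace.

\begin{lemma}\label{list}
Let $k\le\kappa_{j+1}$. Then $\E\dim V\ge k-\e F$. Moreover, let $\cB$ be a fixed family of at most $2^{3F/\e}$ subsets of $\F_2^F$, each of size at most $2^{F-k-3\e F}$. With probability at least $1-2^{-F}$, every coset of $V$ meets every member of $\cB$ in at most $2^{O(\e F)}$ vectors.
\end{lemma}

\begin{proof}
Let $g=\lfloor\e j/d\rfloor\ge\e^{-5}/2$. Then $\bl{j-g}{d}\ge(1-\e)F\geq k$. By Lemma \ref{wei}, each $v_d(x_i)$ lies in the span of its predecessors with probability at most $2^{-g}\le\e$. This gives the first claim.

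Let $s=2\lceil4F/g\rceil=O(\e^5F)$, and let $Y$ consist of $s$ uniform points. We show that
\begin{align}
\pp\{S_d(Y)=0\}\le2^{2-(1-\e)F}. \label{anti}
\end{align}
For $g\le i<j$, truncate the points to their first $i$ coordinates, and let $\rho_i$ be the rank of their images under $v_{d-1}$. Put $F'=\bl{j}{d-1}\le s/2$. If $\rho_i<\bl{i-g}{d-1}$, then at least $s-F'$ of these images lie in the span of their predecessors, a span of dimension less than $\bl{i-g}{d-1}$. By Lemma \ref{wei}, this has probability at most $2^{s-g(s-F')}\le2^{-2F}$.

Given the first $i$ columns of $Y$, the entries of $S_d(Y)$ whose last variable has index $i+1$ are uniform on a space of dimension $\rho_i$. They all vanish with probability $2^{-\rho_i}$. Since $\sum_{i=g}^{j-1}\bl{i-g}{d-1}=\bl{j-g}{d}-1$, the probability in \eqref{anti} is at most $j2^{-2F}+2^{1-(1-\e)F}$, as required.

Let $L=\lceil5/\e^2\rceil$ and $\lambda=L+sL\log(k+1)$. As $\log(k+1)=O(\e^{-1}\log\ell)$, we have $\lambda=O(\e F)$. Suppose that a coset of $V$ contains more than $2^\lambda$ vectors of some $B\in\cB$. Fix one of them, $y_0$, and write each of them as $y_0+\sum_ic(i)v_d(x_i)$ with $c\in\F_2^k$. We can greedily choose such vectors $c_1,\dots,c_L$, each at Hamming distance at least $sL$ from the span of the previous ones. They span a code of dimension $L$ and minimum distance at least $sL$, and
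\begin{align}
\sum_ic_p(i)v_d(x_i)=y_p+y_0,\quad y_p\in B,\quad 1\le p\le L. \label{system}
\end{align}

We bound the probability of \eqref{system} for fixed $c_p$ and $y_p$. For $P\in\F_2^F$, let $\bias(P)=\E_z(-1)^{P\cdot v_d(z)}$. By Fourier inversion, the probability is at most
$$\E_{P_1,\dots,P_L}\prod_{i=1}^k\Big|\bias\Big(\sum_pc_p(i)P_p\Big)\Big|,$$
where the $P_p$ are independent and uniform. The code keeps its dimension when fewer than $sL$ coordinates are deleted, so it has $s$ disjoint information sets. On each of them, the $L$ arguments of $\bias$ are independent and uniform. We discard the other factors and apply H\"older's inequality to the $s$ sets. As $s$ is even, this gives the bound $(\E_P\bias(P)^s)^L=\pp\{S_d(Y)=0\}^L$.

A union bound over $B$, the $c_p$ and $y_0,\dots,y_L$, together with \eqref{anti}, gives a failure probability whose logarithm is at most
$$3F/\e+F-L(2\e F-2)\le-F. \qedhere$$
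\end{proof}

\subsection{Probes}

We next encode a group of points by a sequence of vectors in their span, which we call probes. Each probe must carry about $qj$ bits, and must range over a set to which Lemma \ref{list} applies. Put $\Delta_j=0$ if $r=3$, and $\Delta_j=R_d(j,\lfloor\binom jd/j\rfloor)$ if $r\ge4$. Notation: $\sigma^\tau=(\sigma_1,\dots,\sigma_\tau)$.

\begin{lemma}\label{probe}
There are $T\le4/\e^2$ and $A_1,\dots,A_T\subseteq[Tq]$ with the following properties. Let $Y$ consist of uniform points $y_1,\dots,y_{Tq}$, and let $\sigma_\tau=\sum_{i\in A_\tau}v_d(y_i)$. Then:
\begin{itemize}
\item[(a)] $H(Y|\sigma^T)\le T(\Delta_j+O(\e F))$;
\item[(b)] there is a family $\cB$ of at most $2^{3F/\e}$ sets, each of size at most $2^{F-\kappa_{j+1}-3\e F}$, such that with probability at least $1-\e$, each $\sigma_\tau$ lies in a member of $\cB$ determined by $\sigma^{\tau-1}$.
\end{itemize}
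\end{lemma}

\begin{proof}
Let $q'=q-\lceil5\e F/j\rceil$. By \eqref{budget},
\begin{align}
q'j\le F-\kappa_{j+1}-4\e F\quad\text{and}\quad q'j\le\binom jd. \label{qprime}
\end{align}
For $r\ge4$, take $T=1$ and $A_1=[q']$. The probe takes at most $2^{q'j}$ values, which gives (b). Also $H(Y|\sigma_1)\le\Delta_j+(q-q')j$, which gives (a).

Now let $r=3$. Then $F\ge j^2/2$ and $q\le(j+2)/3$. For a known index set $A$, the sum $\sum_{i\in A}v_2(y_i)$ carries the same information as the symmetric matrix $M(A)=\sum_{i\in A}y_iy_i^T$. If the points of $A$ are linearly independent, the column space of $M(A)$ is their span. One such matrix does not determine the points, so we make the probes overlap.

Let $D=\lceil1/\e\rceil$, $T=D^2$, $b=\lfloor q'/D\rfloor$ and $p=bD$. Then $3p\le j-7\e j$. Form $T-D$ disjoint groups of $p$ points, and divide each group into $D$ blocks of $b$ points. The set $A_\tau$ consists of group $\tau$ and, for $1\le i\le D$, of block $i$ of group $\tau-i$, whenever these groups exist. Thus $|A_\tau|\le2p$, and each block is used once after its group. Let $\mathcal G$ be the event that the union of any $A_\tau$ with any one group is linearly independent. It fails with probability at most $T^22^{3p-j}\le\e$.

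We claim that on $\mathcal G$, the probes $\sigma^\tau$ determine $M$ for all the groups and blocks used up to time $\tau$. Assume this for $\tau-1$. Let $A$ be a block of an earlier group $A'$, used at time $\tau$. The span of $A$ is the intersection of the column spaces of $M(A_\tau)$ and $M(A')$. The image of its orthogonal complement under $M(A')$ is the span of $A'\setminus A$. Let $\Pi$ project onto the first span along the second. Then $M(A)=\Pi M(A')$. Subtracting the matrices of these blocks from $M(A_\tau)$ leaves the matrix of group $\tau$, and the claim follows.

To prove (b), we count the values of $\sigma_\tau$ which are possible on $\mathcal G$, given $\sigma^{\tau-1}$. Group $\tau$ contributes a symmetric matrix of rank at most $p$. Choosing first a $p$-dimensional space that contains its columns, we find at most $4\cdot2^{p(j-p)+p(p+1)/2}$ such matrices. Block $i$ of group $\tau-i$ consists of $b$ points in the span of blocks $i,\dots,D$ of that group, and this span is known by the claim. The blocks therefore contribute at most $2^{b^2D(D+1)/2}$ possibilities. The logarithm of the total is
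$$pj+(p+pb)/2+2\le q'j+\e F,$$
which suffices by \eqref{qprime}. The resulting set is specified by $\tau$ and at most $D$ subspaces of dimension at most $p$. Hence $|\cB|\le T2^{Dpj}\le2^{3F/\e}$.

To prove (a), note that on $\mathcal G$ the probes confine each point of a group to a space of dimension $b$. This leaves at most $Tpb\le T\e F$ bits. The points outside the groups carry at most $T(q-p)j+Dpj=O(T\e F)$ bits. The failure of $\mathcal G$ costs at most $1+\e Tqj=O(T\e F)$ bits.
\end{proof}

\subsection{Adding one column}

Write $R=R_r$ and $S=S_r(X)$. A new uniform column $c$ appends to $S$ the vector $w=\sum_ic(i)v_d(x_i)$, which is uniform on $V$ given $X$. With $h(j,k)=H(w|S)\in[0,F]$, we have
\begin{align}
R(j+1,k)=R(j,k)+k-h(j,k). \label{step}
\end{align}

\begin{prop}\label{column}
Let $Q=Tq\le k\le\kappa_{j+1}$. Then
\begin{align*}
R(j+1,k)\le{}&R(j,k)-\tfrac1T\big[R(j,k)-R(j,k-Q)\big]\\
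&+2\big[h(j,k)-h(j,k-Q)\big]\\
&+\big[h(j,k)-h(j+1,k)\big]+\Delta_j+O(\e F).
\end{align*}
\end{prop}

\begin{proof}
Let $w_0$ and $w$ come from two independent new columns. Put $h=h(j,k)$, $\eta=I(w_0;w|S)$ and $\xi=h-h(j,k-Q)$.

After the first new column, the second one appends $w$ and $\bl{j}{d-1}\le\e F$ further bits. Hence $h(j+1,k)\le H(w|S,w_0)+\e F$, that is,
\begin{align}
\eta\le h-h(j+1,k)+\e F. \label{eta}
\end{align}
Revealing the first $Q$ points and their new coordinates leaves the same problem with $k-Q$ points. Hence
\begin{align}
I(x_1,\dots,x_Q;w_0|S)\le\xi. \label{xi}
\end{align}

Draw $X'$ from the law of $X$ given $(S,w_0)$, conditionally independently of $(X,w)$. Then $(X',S,w_0)$ has the law of $(X,S,w_0)$. Let $\sigma_1,\dots,\sigma_T$ be the probes of Lemma \ref{probe}, evaluated on the first $Q$ points of $X'$. We claim that each probe $\sigma$ satisfies
\begin{align}
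H(w+\sigma|S)\le h+\eta+\xi. \label{bsg}
\end{align}
Each of the pairs $(w,\sigma)$ and $(w+w_0,\sigma+w_0)$ determines $w+\sigma$, and together they determine $(w_0,w,\sigma)$. By submodularity,
\begin{multline*}
H(w_0,w,\sigma|S)+H(w+\sigma|S)\\ \le H(w,\sigma|S)+H(w+w_0,\sigma+w_0|S).
\end{multline*}
By conditional independence, the first term on the left is $2h-\eta+H(\sigma|S,w_0)$. The first term on the right is at most $h+H(\sigma|S)$. Given $X$, the vector $w+w_0$ is uniform on $V$. Given $X'$, the vector $\sigma+w_0$ is uniform on the span associated with $X'$, because $\sigma$ belongs to it. So the last term is at most $2h$. As $I(\sigma;w_0|S)\le\xi$ by \eqref{xi}, we obtain \eqref{bsg}.

Let $\bar\sigma_\tau$ be the coset $\sigma_\tau+V$. Given $(X,w_0)$, the vector $w$ is uniform on $V$ and independent of $\sigma_\tau$. Conditioning on $(X,w_0)$ in \eqref{bsg}, we get
\begin{align}
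\E\dim V+H(\bar\sigma_\tau|X,w_0)\le h+\eta+\xi. \label{quot}
\end{align}

We now apply Lemma \ref{list} to the family of Lemma \ref{probe}(b). Its conclusion holds for all cosets and all members of $\cB$ at once, so the dependence between $X$ and $X'$ is harmless. Except with probability $\e+2^{-F}$, the triple $(X,\sigma^{\tau-1},\bar\sigma_\tau)$ confines $\sigma_\tau$ to $2^{O(\e F)}$ values. Hence $H(\sigma_\tau|X,\sigma^{\tau-1},\bar\sigma_\tau)=O(\e F)$, and
$$\sum_\tau H(\bar\sigma_\tau|X,w_0)\ge H(\sigma^T|X,w_0)-O(T\e F).$$
By conditional independence, $H(\sigma^T|X,w_0)=H(\sigma^T|S,w_0)$. By Lemma \ref{probe}(a), \eqref{xi} and Remark \ref{basic}.2, this is at least
$$R(j,k)-R(j,k-Q)-\xi-T\Delta_j-O(T\e F).$$
Averaging \eqref{quot} over $\tau$, and using $\E\dim V\ge k-\e F$, gives
$$h-k+\eta+2\xi\ge\frac{R(j,k)-R(j,k-Q)}{T}-\Delta_j-O(\e F).$$
We conclude with \eqref{step} and \eqref{eta}.
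\end{proof}

\subsection{Proof of Theorem \ref{ent}}\label{proofent}

\begin{proof}
We write $F_j$ for $F$, and we average over a window of values of $k$, so that the terms involving $h$ telescope. Let $W=\lceil\e\kappa_\ell\rceil$. Let $K_j$ be the set of integers in $(\kappa_j-W,\kappa_j]$, and let $\bar R(j)$ be the average of $R(j,\cdot)$ over $K_j$. We have $\kappa_\ell\ge\ell^2/7$, and $q=O(d\kappa_\ell/\ell)$ for every $j<\ell$. Hence $Tq=O(\e^4W)$.

Let $j_0$ be the smallest $j$ with $\kappa_j\ge2W$. Since $\kappa_j\le(j/\ell)(\kappa_\ell+1)$, we have $j_0\ge\e\ell$. Also $\kappa_{j_0}\le 3W$, so that $\bar R(j_0)\le3W\ell$.

For $j_0\le j<\ell$, Proposition \ref{column} applies to every $k\in K_{j+1}$. Put $\rho(k)=R(j,k)-R(j,k-q)\in[0,2F_j]$, so that
$$\tfrac1T\big[R(j,k)-R(j,k-Q)\big]=\tfrac1T\sum_{i=0}^{T-1}\rho(k-iq).$$
Shifting the window by at most $Tq$ changes the average of $\rho$, or of $h(j,\cdot)$, by $O(\e F_j)$. The average of $R(j,k)-\rho(k)$ over $K_{j+1}$ is exactly $\bar R(j)$. Therefore
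\begin{multline*}
\bar R(j+1)\le\bar R(j)+\Delta_j+O(\e F_j)\\+\frac1W\sum_{k\in K_{j+1}}\big[h(j,k)-h(j+1,k)\big].
\end{multline*}
We sum over $j$. For each $k\le\kappa_\ell$, the indices $j$ with $k\in K_{j+1}$ form an interval. The last terms therefore telescope, to a total of at most $\kappa_\ell F_\ell/W\le F_\ell/\e$. The quantities $F_\ell/\e$, $\e\sum_{j<\ell}F_j$ and $W\ell$ are all $O(\e)\binom\ell r$, and $R(\ell,\kappa_\ell)\le\bar R(\ell)+W\ell$. Hence, for an absolute constant $C_0$,
$$R_r(\ell,\kappa_\ell)\le C_0\,\e\binom\ell r+\sum_{j<\ell}\Delta_j.$$
For $r=3$, this is the theorem. For $r\ge4$, the induction hypothesis gives $\Delta_j\le C_1d\,j^{-1/8}\binom jd$. We have $\sum_{j<\ell}\binom jd=\binom\ell r$ and $\sum_{j<\ell}\binom jd/j=\frac{r}{d\ell}\binom\ell r$. By Jensen's inequality,
$$\sum_{j<\ell}\Delta_j\le C_1d\Big(\frac rd\Big)^{1/8}\e\binom\ell r\le C_1\Big(d+\frac18\Big)\e\binom\ell r.$$
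The induction closes if $C_1\ge2C_0$. Smaller values of $k$ follow by monotonicity.
\end{proof}

\section{Sketching and sparse recovery}\label{cs}

\begin{thm}\label{main}
There is an absolute constant $C$ such that the following holds. Let $r\ge3$, $m=\bl\ell r$ and
$$k\le\big(1-Cr\ell^{-1/16}\big)\,\frac m\ell.$$
Then a uniformly random $x\in\F_2^n$ of weight $k$ is identified by $\Phi_r$ with probability at least $1-C2^{-\ell^{15/16}}$.
\end{thm}

\begin{corol}\label{bsc}
Let $3\le r=o(\ell^{1/16})$ and fix $\gamma\in(0,1)$. Let $p\le1/2$ have binary entropy $H(p)\le(1-\gamma)m/n$. On the binary symmetric channel with crossover probability $p$, the Reed--Muller code of degree $\ell-r-1$, which has rate $1-m/n$, has vanishing block error probability under maximum likelihood decoding.
\end{corol}
\begin{proof}
Let $p_1=(1-\gamma/2)m/(n\ell)$. Since $\log m=o(\ell)$, we have $H(p_1)\ge(1-\gamma/2-o(1))m/n$, so $p\le p_1$ for large $\ell$. As $m/\ell\to\infty$, there are at most $(1-\gamma/4)m/\ell$ errors with probability $1-o(1)$. Given their number, their positions are uniform. Apply Theorem \ref{main} and Section \ref{duality}.
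\end{proof}

\subsection{Interpretation of Theorem \ref{main}}

For $3\le r=o(\ell^{1/16})$, the number of measurements is
$$m=(1+o(1))\,k\log_2(n/k).$$
This is the constant obtained in \cite{abbe} for binary signals of small fixed density. Here it is reached for sparsities ranging from order $\log^2n$ to $\exp((\log n)^{\Omega(1)})$, with rows given by a formula. For example, the moments of degree at most 3 determine about $\ell^2/6$ random points, where Theorem \ref{asw} gives about $\ell$.

The statement is false for $r=2$. Any four points lie in an affine subspace of dimension 3, and the other four points of this subspace have the same sketch.

\subsection{From low entropy to exact recovery}\label{exact}

\begin{prop}\label{boost}
Let $r\ge3$, and let $a$ be an integer with $\log(k+1)\le a\le\ell/41$. Put $j=\ell-5a$. Assume that $k$ is even, that $100\ell\le k\le\binom{j}{r-1}$, and that $H(x_1|S_r)\le a$ for $k$ uniform points of $\F_2^j$.

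Let $X$ consist of $k$ uniform points of $\F_2^\ell$, and let $X'$ be a conditionally independent copy of $X$ given $S_r(X)$. Then $X'$ is a reordering of $X$ with probability $1-O(2^{-a})$.
\end{prop}

For the proof of this proposition, we show that:\\
1. The sketch reveals a fixed function of the weight of a column.\\
2. This function reveals a set of short sums of the points.\\
3. These sums determine the points, up to adding their total.\\
4. The sketch removes this last ambiguity.

\begin{proof}
{\it Step 1.} We first work in dimension $j$. Let $\mu$ be the law of $x_1$ given $S_r$, and let $\psi=\E[(-1)^{x_1(1)}|S_r]$. By Jensen's inequality, $\E\sum_z\mu(z)^2=\E\mu(x_1)\ge2^{-a}$. By Remark \ref{basic}.1, applying an affine bijection to the points transports $\mu$ by the same map. So all the non-trivial Fourier coefficients of $\mu$ have second moment $\E\psi^2$, and Parseval's identity gives
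$$\E\psi^2\ge2^{-a}-2^{-j}\ge2^{-a-1}.$$

View $\psi$ as a function of the columns $c_1,\dots,c_j$, and let $\varphi(c)=\E[\psi|c_1=c]$. Then $|\varphi|\le1$, and $\varphi$ is invariant under permutations of the $k$ coordinates. It also changes sign when $c$ is complemented, since this translates all the points. Hence
$$\varphi(c)=\sum_{I\subseteq[k]}\alpha_{|I|}(-1)^{\sum_{i\in I}c(i)},\qquad\sum_I\alpha_{|I|}^2\le1,$$
with $\alpha_i=0$ for even $i$. Moreover,
$$\alpha_1=\E\big[\psi\,(-1)^{x_1(1)}\big]=\E\psi^2\ge2^{-a-1}.$$

We now pass to dimension $\ell$. Let $\Psi$ be the average of $\psi(c_1,(c_2,\dots,c_\ell)A)$ over the $(\ell-1)\times(j-1)$ matrices $A$ of full rank. By Remark \ref{basic}.1, $\Psi$ is a function of $S_r(X)$, so it takes the same value on $X$ and $X'$. Lemma \ref{avg}, applied for each value of $c_1$, gives $\E(\Psi-\varphi(c_1))^2\le2^{-5a}$. The law of $(X,X')$ is invariant under a common linear bijection of the points. Therefore, for every $u\in\F_2^\ell$,
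\begin{align}
\E\big(\varphi(Xu)-\varphi(X'u)\big)^2\le2^{2-5a}. \label{agree}
\end{align}

{\it Step 2.} Write $x_I=\sum_{i\in I}x_i$, and define
$$\Gamma_X(z)=\E_u\,\varphi(Xu)(-1)^{u\cdot z}=\sum_{I:\,x_I=z}\alpha_{|I|}.$$
By \eqref{agree} and Parseval's identity,
\begin{align}
\E\sum_z\big(\Gamma_X(z)-\Gamma_{X'}(z)\big)^2\le2^{2-5a}. \label{second}
\end{align}

Call $I$ \emph{light} if $\binom{k}{|I|}\le2^{9a}$, and \emph{heavy} otherwise. There are at most $2^{10a}$ light sets. They are the sets of size at most $\omega$ and their complements, for some $\omega$ with $9\le\omega\le9a$. Let $\varphi^{\rm hv}$ and $\Gamma^{\rm hv}_X$ be the contributions of the heavy sets, and let $\Gamma_X^{\rm lt}=\Gamma_X-\Gamma_X^{\rm hv}$. By Cauchy--Schwarz on the light sets, $|\varphi^{\rm hv}|\le1+2^{5a}$. We have
$$\sum_z\Gamma_X^{\rm hv}(z)^4=\E_{u_1+u_2+u_3+u_4=0}\prod_{i=1}^4\varphi^{\rm hv}(Xu_i).$$
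If $u_1,u_2,u_3$ are linearly independent, the expectation of the product over $X$ is $\sum_{I\text{ heavy}}\alpha_{|I|}^4\le2^{-9a}$. They are dependent with probability at most $7\cdot2^{-\ell}$. Hence
\begin{align}
\E\sum_z\Gamma_X^{\rm hv}(z)^4=O(2^{-9a}). \label{fourth}
\end{align}

Let $\gamma=2^{-2a-2}$. With probability $1-O(2^{-a})$, the following two statements hold.
\begin{itemize}
\item[(i)] $|\Gamma^{\rm lt}_X(z)-\Gamma^{\rm lt}_{X'}(z)|<\gamma$ for all $z$.
\item[(ii)] $x_I\ne0$ and $x'_I\ne0$ for every non-empty $I$ which is a symmetric difference of four light sets.
\end{itemize}
For (i), apply Markov's inequality at level $\gamma/4$ to \eqref{second}, and to \eqref{fourth} for both $X$ and $X'$. Statement (ii) fails with probability at most $2\cdot2^{40a-\ell}$. We assume (i) and (ii) from now on.

There are at most $k+1$ values $|\alpha_i|$, and they include $0$ and $\alpha_1$. So some $\theta\in(0,\alpha_1)$ is at distance at least $\alpha_1/(2k)\ge\gamma$ from all of them. By (ii), distinct light sets have distinct sums, so $\Gamma_X^{\rm lt}$ and $\Gamma_{X'}^{\rm lt}$ only take the values $\alpha_i$. By (i), their absolute values exceed $\theta$ at the same points $z$.

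The total $s=x_{[k]}=x'_{[k]}$ is part of the sketch, and it is non-zero by (ii). Let $\bar z$ denote the class of $z$ modulo $\{0,s\}$. Complementing $I$ changes neither $\bar x_I$ nor the parity of $|I|$. We have thus found a set $\cW$ of odd integers, with $1\in\cW$ and $t:=\max\cW\le\omega$, such that
$$\cZ:=\{\bar x_I:|I|\in\cW\}=\{\bar x'_I:|I|\in\cW\}.$$
By (ii), $\bar x_I$ and $\bar x'_I$ are non-zero for $1\le|I|\le4\omega$.

{\it Step 3.} For a class $y\ne0$, let $N(y)=|\cZ\cap(\cZ+y)|$. This is zero unless $y=\bar x_J$ with $|J|=2i$ and $1\le i\le t$. In that case, $N(y)$ counts the sets $I$ such that both $|I|$ and $|I\triangle J|$ belong to $\cW$. Recall that $k\ge100t$.

If $i=1$, the count is a number $N_1$ which does not depend on $J$, and
$$\binom{k}{t-1}\le2\binom{k-2}{t-1}\le N_1<|\cZ|.$$
Indeed, a set of size $t$ is counted if it meets $J$ once, and is not counted if it avoids $J$. If $i\ge2$, a counted set either has size at most $t-2$, or has size $t$ and contains at least $i$ elements of $J$. Hence
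$$N(y)\le\bl{k}{t-2}+4^i\binom{k}{t-i}\le18\binom{k}{t-2}<N_1.$$
The maximizers of $N$ are therefore exactly the sums of two distinct $\bar x_i$. By the same argument, they are the sums of two distinct $\bar x'_i$.

For $i\ge2$, write $\bar x'_1+\bar x'_i=\bar x_{J_i}$ with $|J_i|=2$. The pairs $J_i$ are distinct. Any two of them intersect, because $\bar x'_i+\bar x'_{i'}$ is again a sum of two points. As there are more than three pairs, they have a common element, and they are all the $k-1$ pairs containing it. Thus the set $\{\bar x'_i\}$ is a translate of $\{\bar x_i\}$ by some class $y$. Since the elements of $\cW$ are odd, $\cZ=\cZ+y$. As $N_1<|\cZ|$, this forces $y=0$.

{\it Step 4.} After reordering, $x'_i=x_i+b_is$ with $b_i\in\F_2$. Let $P$ be a polynomial of degree at most $r-1$ on the quotient, and choose $u$ with $u\cdot s=1$. The polynomial $(u\cdot z)P(\bar z)$ has degree at most $r$, so it has the same sum over $X$ and over $X'$. This gives $\sum_ib_iP(\bar x_i)=0$ for every such $P$. It remains to show that the vectors $v_{r-1}(\bar x_i)$ are linearly dependent with probability $O(2^{-a})$.

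Condition only on the value of $s\ne0$. The $\bar x_i$ are then uniform points of $\F_2^{\ell-1}$, subject to having sum zero. Any $k-1$ of them are independent and uniform, and $k\le\bl{\ell-1-3a}{r-1}$. By Lemma \ref{wei}, a dependency which omits some point has probability at most $k^22^{-3a}\le2^{-a}$. A dependency involving all the points makes the first column orthogonal to the $\ell-2$ others, as $r-1\ge2$. The columns are independent uniform vectors of even weight, so this has probability at most $2^{2-k}+2^{2-\ell}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Let $\delta=r\ell^{-1/16}$. By taking $C$ large, we may assume that $\delta$ is smaller than a suitable absolute constant, so that $\ell$ is large. Put $a=\lceil2C_1\ell^{15/16}\rceil$, $j=\ell-5a$ and $\kappa=\lfloor\binom jr/j\rfloor$. Let $k_0$ be the largest even integer not exceeding $(1-\delta)\kappa$. By Remark \ref{basic}.3, $k_0\ge(1-O(\delta))m/\ell$. By Lemma \ref{mono}, it suffices to treat $k=k_0$.

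For $k$ points of $\F_2^j$, convexity (Remark \ref{basic}.2) and Theorem \ref{ent} give
$$H(x_1|S_r)\le\frac{R_r(j,\kappa)}{\kappa-k}\le\frac{2C_1r\,j^{7/8}}{\delta}\le a.$$
The other hypotheses of Proposition \ref{boost} hold because $k=\Omega(\ell^2)$, $k\le\binom{j-1}{r-1}/r$ and $\log(k+1)\le r\log\ell$.

Let $X$ and $X'$ be as in that proposition. The points of $X$ are distinct except with probability $k^22^{-\ell}\le2^{-a}$, and they then form a uniform signal $x$ of weight $k$. Given $X$, the matrix $X'$ is uniform among the $k$-tuples with the same sketch. Exactly $k!$ of these are reorderings of $X$.

Suppose that $x$ is not identified, and let $y\ne x$ have the same sketch and weight at most $k$. The sketch contains the parity of the weight, so $y$ has weight $k-2i$ for some $i\ge0$. Adding $i$ further points to $y$, each one twice, produces $\binom{n-k+2i}{i}k!/2^i\ge k!$ tuples with the same sketch, and none of them is a reordering of $X$. In this case, $X'$ fails to be a reordering of $X$ with conditional probability at least $1/2$. By Proposition \ref{boost}, the signal $x$ is identified with probability $1-O(2^{-a})$.
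\end{proof}

\section{Discussion and extensions}

\subsection{Reed--Muller codes at high rate}

The proof rests on two ideas.
\begin{enumerate}
\item {\it Probes.} If the sketch leaves much entropy on the points, then sums over a second posterior sample show that a new column is very informative. This reduces degree $r$ to degree $r-1$.
\item {\it Column weights.} Weak information on one point gives weak information on the weight of a column. Symmetry amplifies it, and short sums then reveal the points.
\end{enumerate}
We have not optimized the exponent $1/16$. The degrees between $\ell^{1/16}$ and the constant-rate regime $r\approx\ell/2$ are not covered.

\subsection{Sparse recovery and sketching}

\begin{enumerate}
\item {\it Signals with arbitrary values.}\\
Over any field of characteristic 0 or 2, the 0/1 matrix $\Phi_r$ is injective on the signals whose support is identified. Indeed, a collision between signals with supports $A$ and $B$ makes the columns in $A\cup B$ dependent over that field, hence over $\F_2$. A non-zero binary kernel vector inside $A\cup B$ splits into a subset of $A$ and a different subset of $B$ with the same sketch. Both are identified by Lemma \ref{mono}, which is impossible. In particular, Theorem \ref{main} lifts to real signals with arbitrary values on a random support, although $m$ is then no longer optimal.

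\item {\it Efficient recovery?}\\
Theorem \ref{main} concerns the minimum weight decoder, and we give no fast algorithm. For $k=n^{o(1)}$, BCH codes already provide efficiently decodable sketches with about $k\log n$ rows; what is new here is that the heaviest rows of the polar matrix reach this limit too. Decoding $\Phi_r$ is a tensor decomposition problem \cite{kp}. Over $\mathbb C$, generic symmetric tensors have a unique decomposition below the dimension count, with few exceptions \cite{cov}, and Theorem \ref{main} is an asymptotic counterpart over $\F_2$. Finding the decomposition in time polynomial in $n$, at the sparsity of Theorem \ref{main}, is an open problem.
\end{enumerate}

\end{document}
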